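# CORRECTED CROSS-VALIDATION FOR BANDWIDTH CHOICE IN ERRORS-IN-VARIABLES REGRESSION: optimality and minimax regret for ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

SUMMARY. For a fixed error distribution, the theory of Delaigle and Hall (2008a,b) shows that the SIMEX bandwidth is optimal up to a constant factor. We remove that factor by using a different selector: cross-validation with an exact correction for measurement error. We assume that the error distribution is known and that its characteristic function decays polynomially and regularly. We also impose moment conditions on the response, and boundedness and positivity conditions on the design.

Over a polynomial range of bandwidths, the selected bandwidth attains the smallest integrated squared error up to a factor tending to one, even if the regression function is discontinuous. Over Hölder classes compatible with the kernel and the range, we find the order of its worst-case excess loss and prove that no selector improves on this order. Normal errors are not covered.

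## 1. METHODOLOGY

**1.1. Model.** We observe independent copies $(W_j,Y_j)$, $1\le j\le n$, of a pair $(W,Y)$ satisfying

$$W=X+U,\qquad E(Y\mid X)=g(X).\tag{1.1}$$

The error $U$ has a known distribution and is independent of $(X,Y)$. The densities of $X$ and $W$ are denoted by $f$ and $f_W$, and $a=gf$. Delaigle and Hall treat the case $Y=g(X)+V$ with $V$ independent of $X$, which we call the additive model.

**1.2. Estimator.** Write $u^{\rm Ft}(t)=\int e^{itx}u(x)\,dx$, and let $f_U^{\rm Ft}$ be the characteristic function of $U$. For a kernel $K$, put $K_h(x)=h^{-1}K(x/h)$. The estimator of Fan and Truong (1993) is

$$\hat g_h(x)=\frac{\sum_jY_j\,\kappa_h(x-W_j)}{\sum_j\kappa_h(x-W_j)},\qquad \kappa_h(x)=\frac1{2\pi}\int e^{-itx}\,\frac{K^{\rm Ft}(ht)}{f_U^{\rm Ft}(t)}\,dt.\tag{1.2}$$

Its version without the $j$th observation is $\hat g_{h,-j}$. Given a smooth, compactly supported weight $p\ge0$, we measure loss by

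$$\mathrm{ISE}(h)=\int(\hat g_h-g)^2f\,p.\tag{1.3}$$

**1.3. Corrected cross-validation criterion.** For a smooth, compactly supported function $u$, define

$$Du(w)=\frac1{2\pi}\int e^{-itw}\,\frac{u^{\rm Ft}(t)}{f_U^{\rm Ft}(-t)}\,dt.$$

Fourier inversion gives $E\{Du(x+U)\}=u(x)$. Our criterion is

$$\mathrm{CV}(h)=\frac1n\sum_{j=1}^nD\big\{(Y_j-\hat g_{h,-j})^2\,p\big\}(W_j).\tag{1.4}$$

We put $\mathrm{CV}(h)=\infty$ if one of the denominators vanishes on the support of $p$. Averaging the $j$th term over $U_j$ returns the $j$th term of the ordinary criterion based on the unobserved $X_j$. For Laplace errors with variance $\sigma_U^2$ the correction is explicit: $Du=u-\frac12\sigma_U^2u''$.

Unbiased corrections of this kind go back to Stefanski (1989) and Nakamura (1990). For parametric regression, Hong and Tamer (2003) used the Laplace formula, and Butucea and Taupin (2008) deconvolved a smoothly weighted least-squares criterion. Formula (1.4) applies their device to leave-one-out fits.

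**1.4. Choosing the bandwidth.** We take $\hat h$ to minimize $\mathrm{CV}$ over the interval $\mathcal H$ defined in section 3. No simulation, extrapolation or pilot bandwidth is involved.

The closest existing selector is that of Dong, Otsu and Taylor (2023). They evaluate leave-one-out prediction errors through a second density deconvolution, and establish the asymptotic validity of doing so. Criterion (1.4) may be regarded as such a construction in which the second deconvolution is not smoothed at all. Woolsey and Huang (2025) propose a related selector, based on complex-valued errors, for circular responses.

## 2. OVERVIEW OF THEORETICAL PROPERTIES

In this section we suppose that

$$|f_U^{\rm Ft}(t)|\sim c_U|t|^{-\alpha}\quad\text{as }|t|\to\infty,\qquad c_U,\alpha>0.\tag{2.1}$$

The remaining assumptions are listed in section 3.

**2.1. Earlier results.** Theorem 3.2 of Delaigle and Hall (2008b) concerns twice-differentiable $f$ and $g$. It proves optimality of cross-validation when the $X_j$ are available for validation, and in two auxiliary problems with added noise. The computable SIMEX bandwidth inherits the optimal order $n^{-1/(2\alpha+5)}$. Its constant is justified only as the error variance tends to zero.

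Comte and Taupin (2007) and Chichignoud et al. (2017) obtain adaptive convergence rates for other ratio estimators by tuning numerator and denominator separately. Optimality with constant one is known for error-free data (Stone, 1984; Härdle and Marron, 1985). It is also known for linear estimators in density deconvolution (Hesse, 1999; Youndjé and Wells, 2002) and in sequence models (Cavalier et al., 2002). For the estimator (1.2), we know of no earlier proof of optimality without smoothness assumptions, and no determination of the minimax excess loss.

**2.2. Relationship between the criterion and integrated squared error.** Theorem 3.1 shows that, uniformly in $h\in\mathcal H$,

$$\mathrm{CV}(h)=\{1+o_p(1)\}\,\mathrm{ISE}(h)+T,$$

where $T$ does not depend on $h$ and the $o_p(1)$ term is polynomially small. The function $g$ need only be bounded.

The difficulty is that $D$ amplifies high frequencies, and $\hat g_h-g$ may be arbitrarily rough. However, only differences between bandwidths matter. The difference of two ratios of the form (1.2) has a band-limited numerator, which limits the amplification; see Step (VI) of section A.1.

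**2.3. The twice-differentiable case.** Consider the additive model, with $\sigma_V^2=\operatorname{var}V$, and a bounded weight $p_0$ that need not be smooth. Put

$$\mathrm{AMISE}(h)=\frac{\lambda_0A}{nh^{2\alpha+1}}+Bh^4,\qquad h_0=\Big\{\frac{(2\alpha+1)\lambda_0A}{4Bn}\Big\}^{1/(2\alpha+5)},\tag{2.2}$$

where $\lambda_0=(2\pi c_U^2)^{-1}\int|t|^{2\alpha}K^{\rm Ft}(t)^2\,dt$ and

$$A=\int\frac{\tau\{x,g(x)\}}{f(x)}\,p_0(x)\,dx,\qquad B=\frac14\Big(\int x^2K\Big)^2\int\Big(g''+\frac{2f'g'}f\Big)^2fp_0,$$

$$\tau(w,z)=E\Big(\big[\sigma_V^2+\{g(w-U)-z\}^2\big]f(w-U)\Big).$$

The constant $\sigma_V^2\int p_0$ given at (2.9) of Delaigle and Hall (2008b) is the value of $A$ when $U=0$. For the general form, compare Delaigle, Fan and Carroll (2009). Theorem 3.2 states that $\hat h/h_0\to1$ in probability, with the error distribution held fixed.

**2.4. Minimax regret.** The regret of a selector $\check h$ is $\mathrm{ISE}(\check h)-\inf_{\mathcal H}\mathrm{ISE}$. By Theorems 3.3 and 3.4, its minimax order in probability over a Hölder class of smoothness $s$ is

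$$n^{-(4s+1)/(4s+4\alpha+2)}.$$

The bandwidth $\hat h$ attains this order, with no logarithmic loss, for every $s$ that the kernel and the range $\mathcal H$ accommodate. When $s=2$ the order is $n^{-9/(4\alpha+10)}$. A bandwidth that misses $h_0$ by a constant factor has regret of order $n^{-8/(4\alpha+10)}$.

## 3. MAIN THEOREMS

Below, $c$ and $C$ denote positive constants. Our condition on the error is the following.

> **(3.1)** $|f_U^{\rm Ft}(t)|\asymp1/\Lambda(|t|)$ on the real line, where $\Lambda\ge1$ is continuous and nondecreasing, and $cu^{\alpha_1}\le\Lambda(ut)/\Lambda(t)\le Cu^{\alpha_2}$ for all $u,t\ge1$ and some $0<\alpha_1\le\alpha_2$. Also, $f_U^{\rm Ft}$ is continuously differentiable for large $|t|$, and $(f_U^{\rm Ft})'/f_U^{\rm Ft}\to0$ as $|t|\to\infty$.

Laplace and gamma distributions, and their convolutions, satisfy (3.1). Under (2.1) we take $\Lambda(t)=\max(1,t)^\alpha$. Like the conditions of Delaigle and Hall's Theorem 3.2, (3.1) excludes normal errors. It asks for more regular decay than they do, but does not require $U$ to have a bounded density.

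Put $v(h)=\Lambda(1/h)^2/(nh)$, which is the order of the variance, and

$$\mathcal H=\{h>0:\ h\le n^{-\epsilon},\ v(h)\le n^{-\epsilon}\}.$$

Here $\epsilon\in(0,1)$ is fixed, and small enough for this interval to be nonempty for large $n$. This is the type of range used by Delaigle and Hall. The kernel and the weight satisfy:

> **(3.2)** $K$ is continuous and even, $\int K=1$, $\int(1+x^2)|K|<\infty$, and $K^{\rm Ft}$ vanishes outside $[-1,1]$.

> **(3.3)** $p\ge0$ may depend on $n$ but vanishes outside a fixed compact interval $\mathcal S$; $\liminf\int p>0$; and $\sup|p^{(k)}|=O(n^{k\epsilon/2})$ for each $k\ge0$.

Let $\mathcal P$ be a class of distributions of $(X,Y)$ for which, with common constants,

> **(3.4)** $f\le C$, $\operatorname{var}(Y\mid X)\ge c$, and $E(|Y|^q\mid X)\le C_q$ for each $q\geq1$. On a fixed neighborhood of $\mathcal S$, each of $f$, $f_W$ and $K_h*f$ (for $h\le c$) is at least $c$.

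For a single distribution, the last requirement holds if $f$ is continuous and $f$ and $f_W$ are positive on $\mathcal S$. Let $h_*$ minimize, over $\mathcal H$, the function

$$R(h)=\int\Big(\frac{K_h*a}{K_h*f}-g\Big)^2fp+v(h).$$

**Theorem 3.1.** *Assume* (3.1)–(3.4). *There is a random variable $T$, not depending on $h$, such that for each $\delta>0$, uniformly over $\mathcal P$,*

$$\sup_{h\in\mathcal H}\Big|\frac{\mathrm{CV}(h)-T}{\mathrm{ISE}(h)}-1\Big|=O_p\big(n^\delta h_*^{1/2}\big),\qquad \frac{\mathrm{ISE}(\hat h)}{\inf_{\mathcal H}\mathrm{ISE}}=1+O_p\big(n^\delta h_*^{1/2}\big).$$

*In particular, since $h_*\le n^{-\epsilon}$, the last ratio converges to $1$ in probability.*

Next we return to the setting of section 2.3.

**Theorem 3.2.** *Assume* (2.1), (3.1), (3.2) *and $\epsilon<1/(2\alpha+5)$. In the additive model, let $\sigma_V>0$, let all moments of $V$ be finite, and let $f$ and $g$ be bounded with two continuous derivatives. Let $p_0\ge0$ be bounded and vanish outside a compact interval on which $f$ and $f_W$ are positive, and suppose $B>0$. Take $p$ to be the convolution of $p_0$ with a compactly supported $C^\infty$ density rescaled to width $n^{-\epsilon/2}$. Then, uniformly in $h\in\mathcal H$,*

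$$\mathrm{CV}(h)=\{1+o_p(1)\}\,\mathrm{AMISE}(h)+T,$$

*and $\hat h/h_0\to1$ in probability.*

Finally we treat regret. A Hölder ball of order $s>0$ consists of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded on the real line, the last being Hölder continuous with exponent $s+1-\lceil s\rceil$, all with a common constant. Let $h_s$ solve $v(h)=h^{2s}$. We assume that:

> **(3.5)** Throughout $\mathcal P$, $f$ and $g$ lie in a fixed Hölder ball of order $s$.

> **(3.6)** $\int|x|^s|K|<\infty$, $\int x^kK=0$ for integers $1\le k<s$, and $n^\epsilon(h_s+h_s^{2s})\to0$.

For $s\le2$, the kernel conditions in (3.6) follow from (3.2). Under (2.1) we have $h_s=n^{-1/(2s+2\alpha+1)}$, and the last condition reads $\epsilon<\min(1,2s)/(2s+2\alpha+1)$.

**Theorem 3.3.** *If* (3.1)–(3.6) *hold then, uniformly over $\mathcal P$,*

$$\mathrm{ISE}(\hat h)-\inf_{\mathcal H}\mathrm{ISE}=O_p\big(h_s^{2s+1/2}\big).$$

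**Theorem 3.4.** *Assume* (3.1)–(3.3) *and* (3.6). *There is a class $\mathcal P$ of additive models, with a common design density and satisfying* (3.4) *and* (3.5), *such that for every $C_0>0$,*

$$\liminf_{n\to\infty}\ \inf_{\check h}\ \sup_{P\in\mathcal P}P\Big\{\mathrm{ISE}(\check h)-\inf_{\mathcal H}\mathrm{ISE}\ge C_0\,h_s^{2s+1/2}\Big\}>0.$$

*Here $\check h$ ranges over all selectors with values in $\mathcal H$, including randomized ones.*

## APPENDIX – PROOFS OF THE THEOREMS

Throughout, $n$ is large and $h\in\mathcal H$. Constants depend only on the quantities fixed in the assumptions and on the order $q\ge2$ of the moment considered. A dot denotes the operator $h\,\partial/\partial h$. We write $\|\cdot\|_q$ for Lebesgue norms, and

$$N_q(\xi)=(E|\xi|^q)^{1/q},\qquad\langle u_1,u_2\rangle=\int u_1u_2fp,\qquad\|u\|_*^2=\langle u,u\rangle.$$

We use three classical inequalities.

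- *Bernstein's inequality.* If $u\in L_r$, $1\le r\le\infty$, and $u^{\rm Ft}$ vanishes outside $[-t,t]$, then $\|u'\|_r\le t\|u\|_r$.
- *Rosenthal's (1970) inequality.* The mean $\bar\xi$ of $n$ independent copies of $\xi$ satisfies $N_q(\bar\xi-E\xi)\le C\{n^{-1/2}N_2(\xi)+n^{-1+1/q}N_q(\xi)\}$.
- *The Efron–Stein (1981) inequality.* If $F$ is a function of independent observations and $F_j$ does not involve the $j$th, then $\operatorname{var}F\le\sum_jE(F-F_j)^2$.

### A.1. Proof of Theorem 3.1.

***Step (I): Preliminary bounds.*** Put $\Lambda_h=\Lambda(1/h)$ and $\omega(h)=n^{-1/2}\Lambda_h=\{hv(h)\}^{1/2}$. On $\mathcal H$ we have $nh\ge1$ and $n^{-1}\le v\le n^{-\epsilon}$.

A *block* is a set $[b,2b]\cap\mathcal H$ with $b\in\mathcal H$. The interval $\mathcal H$ is a union of $O(\log n)$ blocks. By (3.1), $v$ and $\omega$ vary by a bounded factor on each block, and

$$\omega(2^kb)\le C\,2^{-k\alpha_1}\omega(b)\quad\text{if }k\geq0\text{ and }2^kb\le1.\tag{A.1}$$

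Since $f$ and the conditional moments of $Y$ are bounded,

$$E\{(1+|Y|)^q|\phi(W)|\}\le C\|\phi\|_1.\tag{A.2}$$

Define $|\phi|_h=\Lambda_h^{-1}(\|\phi\|_2+h^{1/2}\|\phi\|_\infty)$. If $|\xi|\le(1+|Y|)|\phi(W)|$, then (A.2) gives $N_q(\xi)\le C\Lambda_hh^{1/q-1/2}|\phi|_h$. Rosenthal's inequality and the bound $nh\ge1$ therefore yield

$$N_2(\xi)\le C\Lambda_h|\phi|_h,\qquad N_q(\bar\xi-E\xi)\le C\omega(h)|\phi|_h.\tag{A.3}$$

Fix an integer $m\ge\alpha_2+1$, and put $\|u\|_{(h)}=\sum_{k\le m}h^k\|u^{(k)}\|_2$. Let $\kappa$ be any of the functions $h^{k+l}\partial_x^k\partial_h^l\kappa_h$ with $k\le m$ and $l\le1$. Its Fourier transform vanishes for $|t|>1/h$ and is bounded by $C\Lambda_h$. Moreover, $1/|f_U^{\rm Ft}(t)|\le C\Lambda_h(1+h|t|)^{m-1}$ for all $t$. Parseval's identity and the Cauchy–Schwarz inequality now give

$$|Du|_h\le C\|u\|_{(h)},\qquad|\kappa|_h\le Ch^{-1/2},\qquad\Big|\int\kappa(x-\cdot)\,G(x)\,dx\Big|_h\le C\|G\|_2.\tag{A.4}$$

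We also need a maximal inequality. Let $F$ be a continuously differentiable random function on a block $I$. Suppose that $N_q(F)\le d_0$ on a subset $I'$, and that $N_q(\dot F)\le d_1$ on $I$. Then

$$N_q\big(\sup\nolimits_{I'}|F|\big)\le2d_0(1+d_1/d_0)^{1/q}.\tag{A.5}$$

To see this, divide $I$ into $\lfloor1+d_1/d_0\rfloor$ cells of equal logarithmic length. In each cell that meets $I'$, integrate $\dot F$ from a point of $I'$. The supremum of $|F|$ over that cell then has norm at most $2d_0$. Adding $q$th powers gives (A.5).

***Step (II): Truncation of the ratio.*** Define

$$\zeta_j(x)=n^{-1}(Y_j,1)\,\kappa_h(x-W_j),\qquad\hat\mu=\sum_j\zeta_j,\qquad\mu=E\hat\mu=(a_h,f_h),$$

so that $a_h=K_h*a$ and $f_h=K_h*f$. Let $\hat\mu_{-j}$ and $\hat\mu_{-ij}$ be the sums with the indicated terms deleted, and let $\hat\mu_\circ$ stand for any of the three kinds of sum. For a function $F$ of $(x,h)$, write

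$$[F]=\sum_{k\le m,\ l\le1}h^{k+l}|\partial_x^k\partial_h^lF|.$$

We have $\dot K_h=(K^\circ)_h$, where $K^\circ=-(xK)'$. By Bernstein's inequality, $K$, $K^\circ$ and all their derivatives are integrable. Since $a$ and $f$ are bounded, $[\mu]\le C$. From (A.2)–(A.4) we obtain, uniformly in $x$,

$$N_q([\hat\mu_\circ-\mu])\le Cv^{1/2},\tag{A.6}$$

$$[\zeta_j]\le C(1+|Y_j|),\qquad E\{(1+|Y_j|)^q[\zeta_j]^2\}\le\frac{Cv}n,\qquad\int[\zeta_j]^2dx\le C(1+|Y_j|)^2\frac vn.\tag{A.7}$$

By (3.4), the values $\mu(x)$, $x\in\mathcal S$, lie in a fixed compact subset of $\mathbb R\times(0,\infty)$. Choose a compactly supported $C^\infty$ function $\Phi$ with $\Phi(z_1,z_2)=z_1/z_2$ on a neighborhood of that set. Put

$$\tilde g_h=\Phi(\hat\mu),\qquad\tilde g_{h,-j}=\Phi(\hat\mu_{-j}),\qquad g_h=\Phi(\mu).$$

Cover $\mathcal S\times\mathcal H$ by $O(n)$ rectangles $[x_0,x_0+b]\times I$, where $I$ is a block with left endpoint $b$. On such a rectangle, express $\hat\mu_\circ-\mu$ through its value at a corner and the integrals of its $\partial_x$, $\partial_h$ and $\partial_x\partial_h$ derivatives. By (A.6), its supremum has $N_q$ norm $O(n^{-\epsilon/2})$.

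Take $q$ large, and apply Markov's inequality and a union bound. This shows that the following event $\mathcal E$ has probability tending to one: for all $h\in\mathcal H$ and all $j$, the denominators are positive on $\mathcal S$, and $\hat g_h=\tilde g_h$ and $\hat g_{h,-j}=\tilde g_{h,-j}$ there. On $\mathcal E$, $\mathrm{ISE}(h)$ equals $L(h)=\|\tilde g_h-g\|_*^2$.

For $\Psi=\Phi$ or $\Phi^2$, the chain rule gives $[\Psi(F+G)-\Psi(F)]\le C[G](1+[F]+[G])^{m+1}$. Combining this with (A.6), (A.7) and the independence of $\zeta_i$ and $\hat\mu_{-ij}$, we get

$$N_q\big([\Psi(\hat\mu_\circ)-\Psi(\mu)]\big)\le Cv^{1/2},\qquad E\big([\Psi(\hat\mu_{-j})-\Psi(\hat\mu_{-ij})]^2\big)\le Cv/n.\tag{A.8}$$

Write $\beta_h=g_h-g$ and $e_h=\tilde g_h-g_h=\ell_h+\rho_h$, where $\ell_h=\nabla\Phi(\mu)\cdot(\hat\mu-\mu)$. Thus $R(h)=\|\beta_h\|_*^2+v(h)$. Taylor's formula and (A.6) give

$$N_q(|\rho_h|+|\dot\rho_h|)\le Cv.\tag{A.9}$$

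***Step (III): Approximation to integrated squared error.*** Let $\gamma_h$ be nonrandom and continuously differentiable in $h$, with $|\gamma_h|+|\dot\gamma_h|\le\bar\gamma\le1$ on $\mathcal S$. Put $Q(h)=\|e_h+\gamma_h\|_*^2$. We claim that, for $b\in\mathcal H$,

$$E\sup_{h\ge b}|Q(h)-EQ(h)|\le C\omega(b)\{v(b)^{1/2}+\bar\gamma\}.\tag{A.10}$$

Let $u=\tilde g_{h,-j}-g_h+\gamma_h$. Expanding $\Phi(\hat\mu_{-j}+\zeta_j)$ to second order in $\zeta_j$ gives

$$Q-\|u\|_*^2=2\int G\cdot\zeta_j+\int_{\mathcal S}H,\qquad G=u\,\nabla\Phi(\hat\mu_{-j})fp,$$

where

$$|H|+|\dot H|\le C(1+|u|+|\dot u|)(1+[\hat\mu_{-j}])(1+|Y_j|)[\zeta_j]^2.$$

The function $G$ does not involve the $j$th observation, and $N_2(\|G\|_2+\|\dot G\|_2)\le C(v^{1/2}+\bar\gamma)$ by (A.6) and (A.8). Conditioning on the other observations and using (A.3) and (A.4), we find that $\int G\cdot\zeta_j$ and its dot derivative have $N_2$ norm at most $Cn^{-1}\Lambda_h(v^{1/2}+\bar\gamma)$.

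Conditioning instead on the $j$th observation, and using Minkowski's inequality and (A.7), we find that $\int_{\mathcal S}(|H|+|\dot H|)$ has $N_2$ norm at most $Cv/n$. By the Efron–Stein inequality, both $Q$ and $\dot Q$ therefore have standard deviation at most $C\omega(v^{1/2}+\bar\gamma)$. Apply (A.5) on the blocks starting at $b,2b,4b,\dots$, and sum using (A.1). This proves (A.10).

Next we find the order of the mean. On $\mathcal S$ we have $\ell_h(x)=\{nf_h(x)\}^{-1}\sum_j\{Y_j-g_h(x)\}\kappa_h(x-W_j)$, and the summands are centered. Hence

$$E\|\ell_h\|_*^2=\frac1n\int E\big[\{Y-g_h(x)\}^2\kappa_h(x-W)^2\big]\frac{f(x)p(x)}{f_h(x)^2}\,dx.\tag{A.11}$$

For each $\eta>0$, as $h\to0$,

$$\int\kappa_h^2\asymp\Lambda_h^2/h,\qquad\int_{|x|>\eta}\kappa_h^2=o(\Lambda_h^2/h).\tag{A.12}$$

The first relation follows from Parseval's identity, (3.1) and $K^{\rm Ft}(0)=1$. For the second, take a fixed smooth function $\chi$ that equals $1$ for large $|t|$ and is supported where $f_U^{\rm Ft}$ is continuously differentiable. Then $\|(1-\chi)\kappa_h^{\rm Ft}\|_2=O(1)$. The derivative $(\chi\kappa_h^{\rm Ft})'$ vanishes for $|t|>1/h$ and is bounded by $C\Lambda_h\{h+\varepsilon(t)\}$, where $\varepsilon$ is bounded and vanishes at infinity. Its squared $L_2$ norm is thus $o(\Lambda_h^2/h)$, and Parseval's identity gives the second relation.

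Together, (3.4), (A.2), (A.9), (A.11) and (A.12) imply that

$$E\|e_h\|_*^2=E\|\ell_h\|_*^2+O(v^{3/2}),\qquad c_1v\le E\|e_h\|_*^2\le c_2v.\tag{A.13}$$

Now write $L=\|\beta_h\|_*^2+\|e_h\|_*^2+2\langle\beta_h,\rho_h\rangle+2\langle\beta_h,\ell_h\rangle$, and consider a block with left endpoint $b$.

- By (A.10) with $\gamma_h=0$, the supremum of $\big|\|e_h\|_*^2-E\|e_h\|_*^2\big|/R$ has mean $O(b^{1/2})=O(n^{-\epsilon/2})$.
- By (A.9), $E\sup\|\rho_h\|_*\le Cv(b)$. So the supremum of $|\langle\beta_h,\rho_h\rangle|/R$ has mean $O\{v(b)^{1/2}\}=O(n^{-\epsilon/2})$.
- Let $F=\langle\beta_h,\ell_h\rangle/\{\|\beta_h\|_*^2+v(b)\}$. By (A.3) and (A.4), the numerator has $N_q$ norm at most $C\omega\|\beta_h\|_*$, so $N_q(F)\le Cn^{-\epsilon/2}$. Since $v(b)\ge1/n$, we also have $N_q(\dot F)\le Cn^2$. Thus (A.5) gives $E\sup|F|\le Cn^{-\epsilon/2+3/q}$.

Taking $q$ large and summing over the $O(\log n)$ blocks, we obtain

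$$\sup_{h\in\mathcal H}\frac{\big|L(h)-\|\beta_h\|_*^2-E\|\ell_h\|_*^2\big|}{R(h)}=o_p(1).\tag{A.14}$$

In particular, with probability tending to one,

$$cR(h)\le L(h)\le CR(h)\quad\text{for all }h\in\mathcal H.\tag{A.15}$$

***Step (IV): Decomposition of the criterion.*** Let $E_j$ denote integration over the $j$th observation, and put

$$\Gamma_j(u)=D(pu^2)(W_j)-2Y_j\,D(pu)(W_j).$$

If $u$ does not involve the $j$th observation, then $E_j\Gamma_j(u)=\|u-g\|_*^2-\|g\|_*^2$. Therefore, on $\mathcal E$,

$$\mathrm{CV}(h)=T_0+\bar L(h)+S_0(h)+S_1(h),\tag{A.16}$$

where $T_0$ does not depend on $h$, $\bar L=n^{-1}\sum_j\|\tilde g_{h,-j}-g\|_*^2$, and

$$S_0=\frac1n\sum_j(1-E_j)\Gamma_j(g_h),\qquad S_1=\frac1n\sum_j\xi_j,\qquad\xi_j=(1-E_j)\{\Gamma_j(\tilde g_{h,-j})-\Gamma_j(g_h)\}.$$

Since $\Phi$ is Lipschitz, (A.7) gives $\|\tilde g_h-\tilde g_{h,-j}\|_*^2\le C(1+|Y_j|)^2v/n$. Hence $|\bar L-L|\le O_p(1)\{(Lv/n)^{1/2}+v/n\}$ uniformly in $h$. By (A.15),

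$$\sup_{\mathcal H}|\bar L-L|/R=O_p(n^{-1/2}).\tag{A.17}$$

***Step (V): Bound for $S_1$.*** We use a leave-two-out argument in the manner of Rogers and Wagner (1978). For $i\ne j$, let $\xi_{j,i}$ be $\xi_j$ with $\Phi(\hat\mu_{-ij})$ in place of $\tilde g_{h,-j}$. It does not involve the $i$th observation, and $E_j\xi_j=E_j\xi_{j,i}=0$. It follows that $E(\xi_i\xi_j)=E\{(\xi_i-\xi_{i,j})(\xi_j-\xi_{j,i})\}$, and so

$$ES_1^2\le n^{-1}E\xi_1^2+E(\xi_1-\xi_{1,2})^2.$$

By (3.3), $h^k|p^{(k)}|\le C$ for $k\le m$. Hence $\|pF\|_{(h)}^2+\|p\dot F\|_{(h)}^2\le C\int_{\mathcal S}[F]^2$. Results (A.3), (A.4) and (A.8) now give

$$E\xi_1^2\le C\Lambda_h^2v,\qquad E(\xi_1-\xi_{1,2})^2\le C\Lambda_h^2v/n.$$

Thus $N_2(S_1)\le C\omega v^{1/2}$. The operators $D$ and $E_j$ are linear and do not depend on $h$, so the same argument gives the same bound for $\dot S_1$. By (A.5) and (A.1),

$$E\sup_{h\ge b}|S_1(h)|\le C\omega(b)v(b)^{1/2},\qquad b\in\mathcal H.\tag{A.18}$$

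***Step (VI): Bound for the increments of $S_0$.*** The key inequality is that, for $h\le h'$ in $\mathcal H$,

$$\|p(g_h-g_{h'})\|_{(h)}\le C\big(\|g_h-g_{h'}\|_*+n^{-1}\big).\tag{A.19}$$

To prove it, put $\Pi=a_hf_{h'}-a_{h'}f_h$. This function is bounded, and its Fourier transform vanishes outside $[-2/h,2/h]$. On $\mathcal S$ we have $g_h-g_{h'}=\Pi/(f_hf_{h'})$, and the $k$th derivative of $1/(f_hf_{h'})$ is $O(h^{-k})$. So the left side of (A.19) is at most $C\|p\Pi\|_{(h)}$.

Write $p=p_1+p_2$, where $p_1^{\rm Ft}$ is the restriction of $p^{\rm Ft}$ to $[-1/h,1/h]$. For a large enough $k\ge m$, (3.3) gives

$$\|p_2\|_{(h)}\le Ch^k\|p^{(k)}\|_2\le Cn^{-k\epsilon/2}\le Cn^{-1}.$$

Bernstein's inequality for $\Pi$ then implies $\|p_2\Pi\|_{(h)}\le Cn^{-1}$. The Fourier transform of $p_1\Pi$ vanishes outside $[-3/h,3/h]$, so

$$\|p_1\Pi\|_{(h)}\le C\|p_1\Pi\|_2\le C\|p\Pi\|_2+Cn^{-1}.$$

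Finally, $\|p\Pi\|_2\le C\|g_h-g_{h'}\|_*$, because $p^2\le Cfp$ and $f_hf_{h'}$ is bounded. This proves (A.19).

For $r\ge R(h_*)$, define

$$\mathcal H(r)=\{h\in\mathcal H:R(h)\le r\},\qquad b=b(r)=\min\{h\in\mathcal H:v(h)\le r\}.$$

Every element of $\mathcal H(r)$ is at least $b$. If $h\le h'$ both lie in $\mathcal H(r)$, then $\|g_h-g_{h'}\|_*\le2r^{1/2}$. Multiplication by $g_h+g_{h'}$ is bounded in the norm $\|\cdot\|_{(h)}$. Hence (A.19), (A.3) and (A.4) give

$$N_q\{S_0(h)-S_0(h')\}\le C\omega(h)\,r^{1/2}.\tag{A.20}$$

Suppose that, for some $s\ge0$,

$$\|p\dot g_h\|_{(h)}\le Ch^s\quad\text{on }\mathcal H.\tag{A.21}$$

This always holds with $s=0$, since $[\mu]\le C$. By (A.3) and (A.4), it implies $N_q(\dot S_0)\le C\omega(h)h^s$.

For each $k\geq0$ such that $I_k'=[2^kb,2^{k+1}b]\cap\mathcal H(r)$ is nonempty, choose $h_{(k)}\in I_k'$. By (A.5) and (A.20),

$$E\sup_{I_k'}|S_0(h)-S_0(h_{(k)})|\le C\omega(2^kb)\,r^{1/2}\big\{1+(2^kb)^sr^{-1/2}\big\}^{1/q}.$$

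By (A.20), the same bound holds for the increment of $S_0$ between $h_{(k)}$ and the next chosen point. If $q>s/\alpha_1$, these bounds are summable in $k$, by (A.1).

Let $\Omega(r)$ be the oscillation, that is, the supremum minus the infimum, of $S_0+S_1$ on $\mathcal H(r)$. Since $v(b)\le r$, we have $\omega(b)\le(br)^{1/2}$. Adding (A.18) to the bounds above, we conclude that

$$E\,\Omega(r)\le C\,b^{1/2}\,r\,\big(1+b^sr^{-1/2}\big)^{1/q},\qquad b=b(r).\tag{A.22}$$

***Step (VII): Completion of the proof.*** Take $s=0$ in (A.22). Since $b(r)\le h_*$ and $r\ge1/n$, we have $E\,\Omega(r)/r\le Cn^{1/q}h_*^{1/2}$. The function $R$ is bounded, so $O(\log n)$ values $r=2^iR(h_*)$ cover its range. Summing over them gives

$$E\sup_{h\in\mathcal H}\frac{|(S_0+S_1)(h)-(S_0+S_1)(h_*)|}{R(h)}\le Cn^{1/q}h_*^{1/2}\log n.$$

Put $T=T_0+(S_0+S_1)(h_*)$ and take $q>1/\delta$. The first assertion follows from (A.15)–(A.17), since $n^{-1/2}\le h_*^{1/2}$.

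Let $\eta_n$ denote the supremum in that assertion. Taking $\delta<\epsilon/2$ shows that $\eta_n=o_p(1)$. The definition of $\hat h$ gives $(1-\eta_n)\mathrm{ISE}(\hat h)\le(1+\eta_n)\inf_{\mathcal H}\mathrm{ISE}$, and the second assertion follows. ∎

### A.2. Proof of Theorem 3.2.

Conditions (3.3) and (3.4) hold if $\mathcal S$ is a slight enlargement of the given interval. Also, $p\to p_0$ in $L_1$. Taylor expansion of $a_h$ and $f_h$ gives, uniformly on $\mathcal S$,

$$\beta_h=\tfrac12h^2\Big(\int x^2K\Big)(g''+2f'g'/f)+o(h^2).$$

Hence $\|\beta_h\|_*^2\sim Bh^4$, uniformly on $\mathcal H$.

The expectation inside the integral in (A.11) equals $\int\kappa_h(x-w)^2\,\tau\{w,g_h(x)\}\,dw$. The function $\tau(w,z)$ is continuous, and is bounded when $z$ is bounded. By (A.12), the expectation is therefore $[\tau\{x,g(x)\}+o(1)]\int\kappa_h^2$, uniformly on $\mathcal S$. Parseval's identity and (2.1) give $\int\kappa_h^2\sim\lambda_0h^{-2\alpha-1}$.

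By (A.14), $\mathrm{ISE}=\{1+o_p(1)\}\mathrm{AMISE}$ uniformly on $\mathcal H$. Theorem 3.1 now gives the expansion of $\mathrm{CV}$.

Since $h_0\in\mathcal H$ for large $n$, it follows that $\mathrm{AMISE}(\hat h)/\mathrm{AMISE}(h_0)\to1$ in probability. This ratio is a fixed continuous function of $\hat h/h_0$, which has its unique minimum at $1$ and diverges at $0$ and $\infty$. Therefore $\hat h/h_0\to1$ in probability. ∎

### A.3. Proof of Theorem 3.3.

Let $u=a$ or $f$; both lie in a Hölder ball of order $s$. Taylor's formula and (3.6) give $|K_h*u-u|\le Ch^s$, and so $R(h_s)\le Ch_s^{2s}$.

We next show that $|\dot K_h*u|\le Ch^s$. For $s\le1$, this holds because $\int K^\circ=0$ and $xK^\circ=xK-(x^2K)'$ is integrable, by Bernstein's inequality. For $s>1$, it follows from Taylor expansion of $u'$ in the identity

$$\dot K_h*u(x)=-h\int zK(z)\,u'(x-hz)\,dz.$$

Bernstein's inequality extends the bound to $h^k|\partial_x^k\dot\mu|\le Ch^s$. Since $\dot g_h=\nabla\Phi(\mu)\cdot\dot\mu$, condition (A.21) holds with the present $s$.

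By (A.15) and Theorem 3.1, there is a constant $C_1\ge1$ with the following property. With probability tending to one, both $\hat h$ and the minimizer of $\mathrm{ISE}$ lie in $\mathcal H(r)$, where $r=C_1h_s^{2s}$. Comparing $\mathrm{CV}$ at these two points, and using (A.16) and (A.17), we obtain

$$\mathrm{ISE}(\hat h)-\inf_{\mathcal H}\mathrm{ISE}\le\Omega(r)+O_p(n^{-1/2}r).$$

Now $b(r)\le h_s$, so (A.22) gives $E\,\Omega(r)\le Ch_s^{2s+1/2}$. Since $n^{-1/2}\le h_s^{1/2}$, the theorem follows. ∎

### A.4. Proof of Theorem 3.4.

Hall and Marron (1991) derived lower bounds for bandwidth choice from perturbations at the scale of the bandwidth. Here we tune one oscillation so that retaining it and smoothing it away give the same expected loss. We then change its amplitude by an amount that cannot be reliably detected.

***Step (I): Construction of the models.*** Let $f$ be the density with $f^{\rm Ft}(t)=e^{-|t|}(1-|t|)_+$. All its derivatives are bounded. Both $f$ and $f_W$ are convolutions of the Cauchy density with a probability measure, so both exceed $c/(1+x^2)$.

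Consider additive models with this $f$, with $|g|\le1$, and with $V=V_0+V_1$. Here $V_0$ has density $\varphi(y)=\frac12e^{-|y|}$, and $V_1$ is independent of $V_0$, centered, and bounded by $1$. These models satisfy (3.4) with common constants, so the bounds of section A.1 apply to them uniformly.

Put $b=h_s$, $r=b^{2s}=v(b)$ and $\psi(x)=r^{1/2}\cos(x/b)$. The function $\psi$ lies in a fixed Hölder ball of order $s$. Write $\|\psi\|_*^2=\nu r$. Integration by parts gives $\nu=\frac12\int fp+O(bn^{\epsilon/2})\asymp1$.

Let $\bar\theta$ and $M$ be constants, to be chosen later. For $\theta\in[0,\bar\theta]$ and $i\in\{-1,0,1\}$, put $\theta_i=\theta+iMb^{1/2}$, and let $P_i$ be the model

$$Y=\theta_i\,\psi(X)+V_0+r^{1/2}\sum_{k\in\{-1,0,1\},\ k\ne i}\theta_k\cos\Theta_k.$$

The $\Theta_k$ are uniform on $[0,2\pi]$, and are independent of each other and of all other variables. The last sum prevents the marginal distribution of $Y$ from revealing $i$.

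For large $n$, these models are of the type just described, and their regression functions lie in a Hölder ball determined by $\bar\theta$. We take $\mathcal P$ to consist of all models of that type with $g$ in that ball. No constant below depends on $M$, although the meaning of "large $n$" may.

***Step (II): Two competing sets of bandwidths.*** We work under $P_0$. Since $f$ is Lipschitz and $K$ is even, we have, uniformly on $\mathcal S\times\mathcal H$,

$$g_h=\theta K^{\rm Ft}(h/b)\,\psi+o(r^{1/2}),\qquad|\beta_h|+|\dot\beta_h|\le C\bar\theta r^{1/2}.\tag{A.23}$$

Put $J_\theta(h)=EL(h)/r$. For any fixed $\eta>0$, (A.9) and (A.23) give, uniformly in $\theta$ and in $h\ge\eta b$,

$$J_\theta(h)=\theta^2\nu\{1-K^{\rm Ft}(h/b)\}^2+r^{-1}E\|e_h\|_*^2+o(1).\tag{A.24}$$

With $c_1$ and $c_2$ as in (A.13), choose the following constants in order, so that the stated properties hold for large $n$.

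1. Choose $t_0\in(0,1)$ with $|1-K^{\rm Ft}(t_0)|\le\frac12$.
2. Choose $\bar\theta$ with $\frac12\bar\theta^2\nu\ge c_2v(t_0b)/r$.
3. Choose $\eta_0\in(0,\frac12)$ with $2\eta_0\bar\theta^2\nu\le\frac12c_1$.
4. Choose $\eta\in(0,t_0)$ so that, with probability tending to one,

$$L(h)\ge(\bar\theta^2\nu+c_1)\,r\quad\text{for all }h\in\mathcal H\text{ with }h<\eta b.\tag{A.25}$$

The last choice is possible by (A.15), since $v(\eta b)\ge r/\eta$. By (3.6), $[\eta b,b]\subset\mathcal H$. Define

$$\mathcal A=\{h\in[\eta b,b]:K^{\rm Ft}(h/b)\ge\eta_0\},\qquad\mathcal B=[b,n^{-\epsilon}].$$

On $\mathcal B$ we have $K^{\rm Ft}(h/b)=0$. Also, $v(n^{-\epsilon})/r\le bn^\epsilon\to0$. Thus (A.13) and (A.24) yield

$$\min_{\mathcal B}J_\theta=\theta^2\nu+o(1),\qquad J_\theta\ge\theta^2\nu+\tfrac12c_1+o(1)\ \text{ on }[\eta b,b]\setminus\mathcal A.\tag{A.26}$$

They also yield $\min_{\mathcal A}J_\theta\ge c_1+o(1)$ and, on taking $h=t_0b$, $\min_{\mathcal A}J_{\bar\theta}\le\frac34\bar\theta^2\nu+o(1)$. Hence $\min_{\mathcal A}J_\theta-\min_{\mathcal B}J_\theta$ is positive at $\theta=0$ and negative at $\theta=\bar\theta$.

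By bounded convergence, $J_\theta(h)$ is jointly continuous in $(\theta,h)$. We may therefore fix $\theta=\theta(n)$ at which the two minima agree. For this value, $\theta^2\nu\ge c_1+o(1)$.

Result (A.10), with $\gamma_h=\beta_h$, and Markov's inequality show that, with probability at least $\frac34$,

$$\sup_{h\ge\eta b}|L(h)-rJ_\theta(h)|\le C_2\,b^{1/2}r.\tag{A.27}$$

Next, apply (A.10) with $\gamma_h=\psi$ and with $\gamma_h=0$, and subtract. Since $E\langle e_h,\psi\rangle=O(r^{3/2})$ by (A.9), we find that $\langle e_h,\psi\rangle=o_p(r)$ uniformly in $h\ge\eta b$. In view of (A.23), there is $c_3>0$ such that, with probability tending to one,

$$\langle\tilde g_h-\tilde g_{h'},\psi\rangle\ge c_3r\quad\text{for all }h\in\mathcal A,\ h'\in\mathcal B.\tag{A.28}$$

Let $\mathcal G$ be the set of samples for which $\mathcal E$, (A.25), (A.27) and (A.28) all hold. Then $P_0(\mathcal G)\ge\frac12$ for large $n$.

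***Step (III): Every choice is poor under one of the models.*** On $\mathcal G$, the loss under model $P_i$ is

$$L_i(h)=\|\hat g_h-\theta_i\psi\|_*^2=L(h)-2iMb^{1/2}\langle\tilde g_h,\psi\rangle+\text{a term free of }h.$$

Moreover, $|\min_{\mathcal A}L-\min_{\mathcal B}L|\le2C_2b^{1/2}r$. There are three cases.

- If $\check h\in\mathcal B$, compare it with the minimizer of $L$ on $\mathcal A$. By (A.28), its regret for $L_1$ is at least $2(Mc_3-C_2)b^{1/2}r$.
- If $\check h\in\mathcal A$, compare it with the minimizer of $L$ on $\mathcal B$. The same bound holds for its regret for $L_{-1}$.
- Otherwise, (A.25)–(A.27) show that its regret for $L_0$ is at least $c_1r/4$.

Choose $M$ with $2(Mc_3-C_2)\ge C_0$. Let $\mathcal G_i$ be the event that the regret for $L_i$ is at least $C_0b^{1/2}r$. These three events cover $\mathcal G$, so $P_0(\mathcal G_i)\ge\frac16$ for some $i$.

***Step (IV): The models cannot be reliably distinguished.*** Under $P_i$, the pair $(W,Y)$ has density

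$$\pi_i(w,y)=E\big[F_i\{y,(w-U)/b\}\,f(w-U)\big],$$

where

$$F_i(y,z)=E\,\varphi\Big(y-r^{1/2}\theta_i\cos z-r^{1/2}\sum_{k\ne i}\theta_k\cos\Theta_k\Big).$$

In particular, $\pi_i(w,y)\ge c\,\varphi(y)/(1+w^2)$.

The average of $F_i(y,\cdot)$ over a period does not depend on $i$. Also, $F_i$ is obtained from $F_0$ by exchanging $\theta_0$ and $\theta_i$, so $|F_i-F_0|\le CM(br)^{1/2}\varphi(y)$. The Fourier coefficients $d_k(y)$ of $(F_i-F_0)(y,\cdot)$ therefore satisfy

$$d_0(y)=0,\qquad\sum_k|d_k(y)|^2\le CM^2br\,\varphi(y)^2.$$

The Fourier transform of $\pi_i-\pi_0$ in $w$ is

$$f_U^{\rm Ft}(t)\sum_{k\ne0}d_k(y)\,f^{\rm Ft}(t+k/b).$$

The summands have disjoint supports, all contained in $|t|\ge1/(2b)$. There, (3.1) gives $|f_U^{\rm Ft}|+|(f_U^{\rm Ft})'|\le C/\Lambda_b$. Since $f^{\rm Ft}$ is Lipschitz, we may apply Parseval's identity to the transform and to its derivative, obtaining

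$$\int(1+w^2)(\pi_i-\pi_0)^2\,dw\le CM^2br\,\Lambda_b^{-2}\varphi(y)^2=CM^2n^{-1}\varphi(y)^2.$$

Hence $\iint\pi_0^2/\pi_i\le1+CM^2/n$. The Cauchy–Schwarz inequality, applied to the full sample, gives

$$P_0(\mathcal G_i)^2\le P_i(\mathcal G_i)\,(1+CM^2/n)^n.$$

Auxiliary randomization does not change this bound. Thus $P_i(\mathcal G_i)\ge e^{-CM^2}/36$ for the index $i$ found in Step (III). Since $b^{1/2}r=h_s^{2s+1/2}$, the theorem is proved. ∎
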